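# MASK FAITHFULNESS PERMITS FEATURE SPLITTING, AND WITH A SMALL MARGIN CAPS IT NEAR THE PARAMETER COUNT

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter decomposition is expected to avoid feature splitting: since inactive components must be removable in every combination, a larger dictionary should not produce ever finer components. We ask how much capacity can actually be useful. Let $P$ be the number of decomposed weights. For any architecture and input distribution, a decomposition of any size with $k$ expected active gates can be thinned to $O(\delta^{-3}P\log(P/\delta))$ rescaled components. These sum to the same weights and use at most $k+\delta\max(k,1)$ expected gates. Every masked network of the small dictionary is also one of the large dictionary, once the latter's mask intervals are widened by a fraction $\delta$ at each end. Every coefficient edit is reproduced exactly, with a coefficient bound $1+\delta$ times larger. The order $P$ cannot be lowered. We construct inputs for one attention logit with weight $I_d$, so that $P=d^2$, on which the least gate count under exact faithfulness is $\Theta(P/C)$ at every capacity $d\le C\le P$. On this task, erasing each behavior without collateral takes exactly $P$ components.

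## 1 Introduction

Parameter decomposition (PD) splits a network's weights into gated rank-one components, and requires that components whose gates are off can be ablated in any combination (Braun et al., 2025; Bushnaq et al., 2025; 2026). One of its main motivations is feature splitting. Sparse autoencoders find finer and rarer features as the dictionary grows (Bricken et al., 2023), so their answer depends on an arbitrary choice of size. The ablation requirement is expected to prevent this (Bushnaq et al., 2026).

Anonymous (2027) gives an exact instance. For an identity weight on independent signs, every sparsest faithful decomposition has $d$ nonzero components at any capacity $C\ge d$, and none permits selective erasure. That work leaves open what large capacity does for trained dictionaries. We ask the general question: when does spare capacity stop improving sparsity, faithfulness and control?

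For a fixed small margin on the masks, we answer this in the worst case up to a logarithmic factor. Every decomposition of every network can be thinned to nearly linearly many components in the number $P$ of weights, with almost the same gate count, masked networks and edits (Theorem 1). Below $P$, the expectation fails. On a constructed attention task with identity weight, the optimal exactly faithful gate count falls as $P/C$ all the way from $C=d$ to $C=P$ (Theorem 2). This requires a readout that ignores some directions. If the readout is bi-Lipschitz and each input uses at most $K$ gates, then $O(dK^2)$ components suffice, up to a constant factor in error (Proposition 1).

**Scope.** These results describe which decompositions exist, not which ones training finds. Theorem 1 compares the usual mask test on the small dictionary with a slightly wider test on the large one. Section 3.1 bounds the difference for several classes of networks.

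## 2 Setup: Atoms, Gates, Mask Margins, and Edits

**Network.** The vector $\theta\in\mathbb R^P$ lists the entries of all decomposed matrices, and $\theta_0$ is its target value. The output on input $x$ is $f(x;\theta)$. The input $X$ has an arbitrary law.

**Atoms and gates.** A decomposition consists of atoms $A_1,\dots,A_C\in\mathbb R^P$ with $\sum_iA_i=\theta_0$, and measurable gates $g_i(x)\in[0,1]$. Each atom is a rank-one matrix in one layer; unused slots are omitted. Fix a gate power $\gamma\ge0$, with $0^0=0$. The *usage* of an atom and the *gate cost* are

$$a_i=\mathbb E\,g_i(X)^\gamma,\qquad k=\sum_i a_i .$$

At $\gamma=0$, the gate cost is the expected number of positive gates. The *frequency-penalized cost* of Bushnaq et al. (2026), in population form, is $\sum_i h(a_i)$. Here $h(a)=a[1+\beta\log_2(1+na)]$, with $\beta>0$ and batch size $n$.

**Masks and margins.** For $\delta\ge0$, let

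$$\Theta_\delta(x)=\Big\{\theta_0-\sum_i t_i\,(1-g_i(x))A_i\;:\;t\in[-\delta,1+\delta]^C\Big\}.\tag{1}$$

Then $\Theta_0(x)$ is the set of weights produced by the allowed masks $m_i\in[g_i(x),1]$, applied jointly in all layers. A *margin* $\delta$ extends each mask interval by the fraction $\delta$ at both ends. The all-mask error is

$$e(x)=\sup_{\theta\in\Theta_0(x)}\|f(x;\theta)-f(x;\theta_0)\|_2 .$$

The decomposition is *exactly faithful* if $e(x)=0$ on every input.

**Edits.** A coefficient edit subtracts $E=\sum_iw_iA_i$ from $\theta_0$. We write $\mathcal E_B$ for the set of such $E$ with $\|w\|_\infty\le B$. Primes denote the corresponding objects for a second decomposition.

## 3 Every Decomposition Can Be Thinned to About $P$ Components

**Theorem 1 (Capacity ceiling).** *For $P\ge1$, $\gamma\ge0$ and $0<\delta\le\frac12$, there is*

$$N=O_\gamma\big(\delta^{-3-\gamma}P\log(P/\delta)\big)$$

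*with the following property. Take any input law and any decomposition of $\theta_0\in\mathbb R^P$, of any capacity, with gate cost $k$. Put $\kappa=\max(k,1)$. There are scalars $s_i\ge0$ and gates $g_i'$ such that the nonzero $s_iA_i$ form a decomposition of $\theta_0$, and:*

*(i) it has at most $2N$ atoms;*

*(ii) every atom with $a_i>\kappa/N$ is kept unchanged with its gate, and all other retained atoms together have gate cost at most $\delta\kappa$, so that $k'\le k+\delta\kappa$;*

*(iii) $\Theta'_0(x)\subseteq\Theta_\delta(x)$ for every input $x$;*

*(iv) $\mathcal E_B\subseteq\mathcal E'_{(1+\delta)B}$ and $\mathcal E'_B\subseteq\mathcal E_{(1+\delta)B}$ for every $B\ge 0$.*

The proof is in Appendix A. The size $N$ does not depend on the original capacity, the gate cost, the norms of the atoms or the data.

Parts (iii) and (iv) are inclusions between sets of weights, so they apply to every architecture and every loss. If the large dictionary passes an all-mask test with margin $\delta$, the small one passes the usual test at the same tolerance. Every trade-off between erasure and collateral available to the large dictionary is available to the small one, in a slightly larger coefficient box.

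By (ii), the frequency-penalized cost rises by at most $\delta\kappa h(1)$. Gates that vary across token positions are covered by letting $X$ be a pair of a sequence and a position.

### 3.1 The cost of the margin

Call a map $\phi$ *$\alpha$-bi-Lipschitz*, for $0<\alpha\le1$, if

$$\alpha\|z-z'\|\le\|\phi(z)-\phi(z')\|\le\|z-z'\|\quad\text{for all }z,z'.$$

The links in Theorem 2 of Anonymous (2027) have this property.

**Corollary 1 (Error after thinning).** *On each input $x$, the decomposition of Theorem 1 satisfies:*

*(a) $e'(x)\le e(x)+\delta\Lambda\operatorname{diam}\Theta_0(x)$, if $f(x;\cdot)$ is $\Lambda$-Lipschitz on $\Theta_\delta(x)$;*

*(b) $e'(x)\le \exp(2D^2\delta)\,e(x)$, if $f(x;\cdot)$ is a polynomial of degree at most $D$, where $D\ge1$;*

*(c) $e'(x)\le(1+2\delta/\alpha)\,e(x)$, if $f(x;W)=\phi(Wx)$ with $\phi$ $\alpha$-bi-Lipschitz;*

*(d) $e'(x)=0$, if $e(x)=0$ and $f(x;\cdot)$ is real-analytic on $\mathbb R^P$.*

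Case (a) includes ReLU networks, and case (b) includes deep linear and bilinear networks. In cases (b) and (c), let $M$ be the stated factor. The finite-penalty objective $J=k+\lambda\,\mathbb E e(X)^2$ then obeys $J'\le M^2J+\delta$ for every $\lambda>0$. Capacity $2N$ therefore nearly attains the infimum of $J$ over all capacities.

In case (d), linear algebra already gives a bound of $P$ atoms. The output is constant along the span of the atoms with $g_i(x)<1$, so one may expand $\theta_0$ in a linearly independent subset of the atoms. This argument does not control the new coefficients, so it gives no bound when the error is nonzero.

## 4 Components Can Keep Splitting Until $C=P$

**Task.** An input is a pair $(x_p,y_p)\in\mathbb R^d\times\mathbb R^d$, with $p$ uniform on a set of size $d^2$. The output is

$$f(p;W)=\psi(y_p^\top Wx_p),$$

where $\psi$ is strictly increasing. For logistic $\psi$, this is the attention weight of a query $x_p$ on the first of two keys that differ by $y_p$. The target is $W=I_d$, so $P=d^2$.

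Behavior $p$ is the logit $z_p=y_p^\top x_p$. An edit $E$ *erases* it if $y_p^\top(I_d-E)x_p=0$. The *collateral* of this edit is $\sum_{q\ne p}(y_q^\top Ex_q/z_q)^2$. Let $k^*(C)$ be the least gate cost of an exactly faithful decomposition with at most $C$ atoms.

**Theorem 2 (Splitting law).** *For every $d\ge2$ there are $d^2$ input pairs, with all $z_p\neq0$, such that for every $\gamma\ge0$:*

*(i) at every capacity $d\le C\le P$,*

$$\frac{1}{800}\cdot\frac PC\;\le\;k^*(C)\;\le\;162\cdot\frac PC;\tag{2}$$

*(ii) there is an exactly faithful decomposition with $P$ atoms and one active gate per input, in which each behavior is erased with zero collateral by deleting one atom. At every $C\ge P$, it is the unique exactly faithful minimizer of the frequency-penalized cost, up to relabeling;*

*(iii) for every decomposition with $C$ atoms and any choice of an erasing edit for each behavior, with arbitrary real coefficients, the average collateral is at least $P/C-1$.*

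The proof is in Appendix B. By (2), every optimum at capacity $d\le C\le P$ uses a constant fraction of its slots. Its atoms have average usage $\Theta(P/C^2)$. Thus a larger dictionary gives more and rarer components, although the weight is the identity and faithfulness is exact.

The theorem also shows that Theorem 1 is sharp up to the logarithm for fixed $\delta$. The decomposition in (ii) has zero error at every margin. Yet every exactly faithful decomposition with gate cost at most $2$ has at least $P/1600$ atoms.

**Remark 1 (ReLU).** The law (2) also holds for the outputs $\mathrm{ReLU}(y_q^\top Wx_p+b_{qp})$, one for each $q$. Here an undecomposed pathway supplies $b_{pp}=M$ and $b_{qp}=-M$ for $q\ne p$, with $M$ large. Unit $p$ is on near the target, which is all that the lower bound uses. The other units stay off under all masks of the finitely many decompositions used for the upper bound.

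## 5 Bi-Lipschitz Readouts Need Less Capacity

In Theorem 2, the readout sees a single direction, which changes with the input. When the readout sees every direction, a decomposition with a bounded number of gates needs only linearly many atoms in the width.

**Proposition 1.** *Let $f(x;W)=\phi(Wx)$, with $x\in\mathbb R^d$ and $\phi$ $\alpha$-bi-Lipschitz. Suppose a decomposition has at most $K$ positive gates on every input, for an integer $K\ge1$. Then the same weight has a decomposition with at most $11dK^2$ atoms, no larger gate cost, and $e'(x)\le3e(x)/\alpha$ for every $x$.*

The proof is in Appendix C. It makes no assumption on the input law.

## 6 Related Work

**Parameter decomposition and splitting.** Splitting in activation dictionaries is documented by Bricken et al. (2023) and Chanin et al. (2024). Braun et al. (2025) argue that PD avoids it, and Bushnaq et al. (2025) support this with an experiment on an inserted identity matrix. Bushnaq et al. (2026) report less splitting than in activation-based methods. They also discuss circuits that share a read or a write and can be merged at no gate cost. In Theorem 2, every large reduction in capacity raises the gate cost.

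The closest theory is Anonymous (2027). We take from it the all-mask objective, the reduction of gate counts to supports, and the rank–trace argument used in Theorem 2(iii). Its results concern specific input laws and coordinatewise readouts. We know of no earlier capacity ceiling for general networks, or matching bounds on gate cost as capacity grows.

**Sparsification.** A sum of line segments in $\mathbb R^P$ can be approximated by few of them (Bourgain et al., 1989; Talagrand, 1990; Cohen & Peng, 2015), and linearly many suffice (Reis & Rothvoss, 2026). Lemma 2 adapts Talagrand's argument, and Mai et al. (2021) prove a closely related estimate for positive parts. Robust and fault-tolerant variants of sparsification are studied by In et al. (2025) and Prabhu et al. (2026).

Our problem has one sum of segments for each input, and a single sample must serve them all. The added step is to repair the sample on each input by switching on a few gates. We pay for these gates using the fixed total of the Lewis weights; Cohen et al. (2015) use similar accounting for leverage scores. The determinant selection in Proposition 1 is a standard volumetric-spanner argument (Bhaskara et al., 2023).

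**Rank-one systems.** The fooling-set matrices of Friesen et al. (2015) yield $\binom{d+1}{2}$ biorthogonal pairs of rank-one matrices through Pascal's recurrence. They suggested our use of recurrences with nearly disjoint supports. Our construction gives a full basis, and Lemma 3 constrains every other rank-one matrix as well. The link between matchings and generic determinants used there is classical (Edmonds, 1967).

## 7 Limitations and Conclusion

Theorem 1 controls the worst allowed mask. It need not preserve a smaller loss measured only on random or batch-shared masks. We do not know whether its logarithm is necessary, or whether its margin can be dropped for ReLU networks. Theorem 2 concerns exact faithfulness on constructed inputs, and we do not control their conditioning. It does not show that language models follow the law (2).

Current dictionaries lie far below the ceiling: Bushnaq et al. (2026) allocate 38,912 components to about 28 million weights. Mask faithfulness alone cannot guarantee that such a capacity is enough. With a small margin, it does guarantee that little remains to be gained beyond order $P\log P$.

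## A Proof of the Capacity Ceiling

**Proof idea.** Frequently used atoms are few, so we keep them. We sample the rare atoms by their Lewis weights. On a given input, the active atoms cannot be masked, and the Lewis weights of the remaining atoms rise. We switch on any sampled atom whose weight more than doubles. The total rise is at most the weight of the active rare atoms, which is small on average.

For a finite family $(A_i)_{i\in I}$ of nonzero vectors, there are unique positive *Lewis weights* $\omega_i^I$ satisfying

$$(\omega_i^I)^2=A_i^\top Q_I^+A_i,\qquad Q_I=\sum_{i\in I}A_iA_i^\top/\omega_i^I,$$

where $+$ denotes the pseudoinverse (Lewis, 1978; Cohen & Peng, 2015). Taking the trace of $Q_I^+Q_I$ shows that they sum to the dimension of the span. Write

$$H_I(y)=\sum_{i\in I}|\langle y,A_i\rangle|.$$

This is the support function of $\sum_{i\in I}[-1,1]A_i$. Recall that one compact convex set contains another exactly when its support function is at least as large everywhere.

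**Lemma 1 (Deleting atoms).** *Let $S\subseteq R$, $I=R\setminus S$, and $G=\{i\in I:\omega_i^I\le2\omega_i^R\}$. Then*

$$\sum_{i\in R\setminus G}\omega_i^R\le2\sum_{i\in S}\omega_i^R .$$

*Proof.* Assume $I\neq\emptyset$. We first recall why $\omega_i^I\ge\omega_i^R$ (Cohen & Peng, 2015, Lemma 5.5). Let $t=\max_{i\in I}\omega_i^R/\omega_i^I$. Then $Q_R\succeq Q_I/t$, so $(\omega_i^R)^2\le t(\omega_i^I)^2$ for $i\in I$. Hence $t^2\le t$, and $t\le1$.

The span of $I$ is no larger than that of $R$, so

$$\sum_{i\in I}(\omega_i^I-\omega_i^R)\le\sum_{i\in S}\omega_i^R .$$

Every term on the left is nonnegative, and a term with $i\notin G$ exceeds $\omega_i^R$. Thus the total $\omega^R$-weight of $I\setminus G$ is at most that of $S$. □

**Lemma 2 (Sampling).** *Let $G\subseteq I$, $\rho>0$ and $0<\eta\le1$. For $i\in G$, let $\min(1,\rho\omega_i^I)\le\pi_i\le1$. Independently set $\sigma_i=1/\pi_i$ with probability $\pi_i$, and $\sigma_i=0$ otherwise. Except with probability at most $2P\exp(-\rho\eta^2/64)$,*

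$$\Big|\sum_{i\in G}(\sigma_i-1)[\langle y,A_i\rangle]_+\Big|\le\eta H_I(y)\quad\text{for all }y.\tag{3}$$

*Proof.* Indices with $\pi_i=1$ contribute nothing, so remove them from $G$. Work in the span of $I$, in coordinates where $Q_I$ is the identity, and write $\omega_i=\omega_i^I$. Then $A_i=\omega_ib_i$ for unit vectors $b_i$, and $\sum_{i\in I}\omega_ib_ib_i^\top$ is the identity.

Let $Y=\{y:H_I(y)=1\}$, and let $\Delta$ be the supremum over $Y$ of the left side of (3). Put $z=\sum_{i\in G}\varepsilon_i\sigma_iA_i$, with independent uniform signs $\varepsilon_i$. Symmetrization introduces these signs at the cost of a factor $2$. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) removes the map $[\cdot]_+$, which is 1-Lipschitz and fixes $0$, at the cost of another factor $2$. Both hold inside any increasing convex function. Therefore, for $\mu>0$,

$$\mathbb E\cosh(\mu\Delta/4)\le\mathbb E\sup_{y\in Y}\cosh(\mu\langle y,z\rangle).$$

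For $y\in Y$ we have $\|y\|^2=\sum_l\omega_l\langle y,b_l\rangle^2\le\|y\|H_I(y)$. So $\|y\|\le1$ and $|\langle y,A_l\rangle|\le\omega_l$. Since $\langle y,z\rangle=\sum_{l\in I}\langle y,A_l\rangle\langle b_l,z\rangle$, convexity gives

$$\cosh(\mu\langle y,z\rangle)\le\sum_{l\in I}|\langle y,A_l\rangle|\cosh(\mu\langle b_l,z\rangle)\le\sum_{l\in I}\omega_l\cosh(\mu\langle b_l,z\rangle).$$

Let $\mu\le\rho$ and let $b$ be a unit vector. Using $\omega_i/\pi_i\le1/\rho$, and $\cosh t\le1+t^2$ for $|t|\le1$,

$$\mathbb E\cosh(\mu\langle b,z\rangle)=\prod_{i\in G}\Big(1+\pi_i\Big[\cosh\frac{\mu\omega_i\langle b,b_i\rangle}{\pi_i}-1\Big]\Big)\le\exp\Big(\frac{\mu^2}{\rho}\sum_{i\in G}\omega_i\langle b,b_i\rangle^2\Big)\le e^{\mu^2/\rho}.$$

The weights sum to at most $P$. Markov's inequality now gives $\Pr[\Delta>\eta]\le2P\exp(\mu^2/\rho-\mu\eta/4)$. Take $\mu=\rho\eta/8$. □

*Proof of Theorem 1.* Set

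$$\eta=\frac\delta{10},\qquad\rho=\frac{640}{\eta^2}\log\frac P\eta,\qquad N=\frac{40\rho P}{\delta\eta^\gamma}.$$

The failure probability in Lemma 2 is then at most $\zeta=2P(\eta/P)^{10}$. Since $\eta\le1/20$, we have $\zeta\le1/5$ and $50\rho P\zeta\le\delta/2$.

**Step 1: separate the rare atoms.** Let $R=\{i:a_i\le\kappa/N\}$. At most $N$ atoms lie outside $R$, and we keep these with their gates. For an input $x$, let $S(x)=\{i\in R:g_i(x)>\eta\}$. Define $I(x)$ and $G(x)$ as in Lemma 1. Since $\Pr[g_i(X)>\eta]\le a_i/\eta^\gamma$, that lemma gives

$$\mathbb E\sum_{i\in R\setminus G(X)}\omega_i^R\le\frac{2P\kappa}{N\eta^\gamma}.\tag{4}$$

**Step 2: draw one sample for all inputs.** Draw $(\sigma_i)_{i\in R}$ as in Lemma 2, with $\pi_i=\min(1,2\rho\omega_i^R)$. The lemma applies to $G=I=R$, and also to each pair $G(x)\subseteq I(x)$. Call $x$ *covered* if (3) holds for its pair.

By Markov's inequality, (4) and Lemma 2, each of the following holds with probability at least $4/5$ over the sample:

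- At most $10\rho P$ atoms are sampled.
- The expected number, over $X$, of sampled atoms outside $G(X)$ is at most $20\rho P\kappa/(N\eta^\gamma)=\delta\kappa/2$.
- The probability that $X$ is not covered is at most $5\zeta$.
- Inequality (3) holds for $G=I=R$.

Fix a sample with all four properties. Since $10\rho P\le N$, this gives (i).

For a sampled atom, set $g_i'(x)=0$ if $x$ is covered and $i\in G(x)$. Otherwise set $g_i'(x)=1$. These gates depend only on $S(x)$, so they are measurable. Their total cost is at most $\delta\kappa/2+50\rho P\zeta\le\delta\kappa$, which gives (ii).

**Step 3: restore the exact sum.** Let

$$Z=\sum_{i\in R}[-1,1]A_i,\qquad Z_\sigma=\sum_{i\in R}[-1,1]\sigma_iA_i .$$

Apply (3), with $G=I=R$, to $y$ and to $-y$. Adding and subtracting gives

$$(1-2\eta)Z\subseteq Z_\sigma\subseteq(1+2\eta)Z,\qquad\sum_{i\in R}(1-\sigma_i)A_i\in2\eta Z\subseteq3\eta Z_\sigma .$$

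Hence $\sum_R(1-\sigma_i)A_i=\sum_R\tau_i\sigma_iA_i$ for some $|\tau_i|\le3\eta$. Set $s_i=(1+\tau_i)\sigma_i\ge0$ for $i\in R$. Then $\sum_Rs_iA_i=\sum_RA_i$, so the new atoms sum to $\theta_0$. Moreover,

$$(1-5\eta)Z\subseteq\sum_{i\in R}[-1,1]s_iA_i\subseteq(1+6\eta)Z .$$

Since $(1-5\eta)(1+\delta)\ge1$ and $6\eta\le\delta$, this gives (iv).

**Step 4: compare the masks.** If $x$ is not covered, no sampled atom can be masked, and (iii) is immediate. If $x$ is covered, (3) gives, for every $y$,

$$\sum_{i\in G(x)}s_i[\langle y,A_i\rangle]_+\le(1+3\eta)\Big(\sum_{i\in G(x)}[\langle y,A_i\rangle]_++\eta H_{I(x)}(y)\Big)\le\sum_{i\in I(x)}[\langle y,A_i\rangle]_++5\eta H_{I(x)}(y).$$

The two ends are support functions, so

$$\sum_{i\in G(x)}[0,1]\,s_iA_i\subseteq\sum_{i\in I(x)}[-5\eta,1+5\eta]\,A_i .$$

For $i\in I(x)$ we have $1-g_i(x)\ge1-\eta$. Therefore $[-5\eta,1+5\eta]\subseteq(1-g_i(x))[-\delta,1+\delta]$. Adding the segments of the unchanged atoms gives (iii). □

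*Proof of Corollary 1.* Let $c$ be the center of symmetry of $\Theta_0(x)$. By (1), each point of $\Theta_\delta(x)$ equals $\theta(1+2\delta)$ for some line $\theta(t)=c+tb$ that stays in $\Theta_0(x)$ for $|t|\le1$. The function $F(t)=f(x;\theta(t))-f(x;\theta_0)$ has norm at most $e(x)$ on $[-1,1]$. Also,

$$\theta(1+2\delta)-\theta(1)=\delta\,[\theta(1)-\theta(-1)].$$

This gives (a). It also gives (c), since there $\|[\theta(1)-\theta(-1)]x\|\le2e(x)/\alpha$.

For (b), a real polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by the Chebyshev polynomial $T_D$ on $[1,\infty)$. Apply this to each unit linear functional of $F$, and use $T_D(1+2\delta)\le\cosh(2D\sqrt\delta)\le\exp(2D^2\delta)$. For (d), an analytic $F$ that vanishes on $[-1,1]$ vanishes everywhere. □

## B Proof of the Splitting Law

**Proof idea.** We index the inputs by a grid. Reads are arrays that propagate vertically, and writes are arrays that propagate horizontally. A read and a write started at one point overlap only there, which gives one atom per behavior. A family of atoms with $\ell$ free parameters, however, must overlap on order $\ell^2$ points. A generic weight has $d^2$ parameters, so a small dictionary needs atoms with large overlaps.

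**Construction.** Write $(s,t)\in[d]^2$ for the point in column $s$ and row $t$. Define two families of $d\times d$ matrices.

- For $t\in[d-1]$, the matrix $B_t$ has free diagonal entries. If $3\mid t$, it also has free entries $(s,s+1)$ and $(s+1,s)$ for each $s\in[d-1]$ with $s+t$ even.
- For $s\in[d-1]$, the matrix $B'_s$ has free diagonal entries. If $3\mid s$, it also has free entries $(t,t+1)$ and $(t+1,t)$ for each $t\in[d-1]$ with $s+t$ odd.

All other entries are zero. Choose the free entries algebraically independent over $\mathbb Q$; independent Gaussians have this property almost surely. Each matrix is block diagonal, with invertible blocks of size one or two. Define two spaces of arrays on the grid:

$$\mathcal V=\{v:\ v(\cdot,t+1)=B_tv(\cdot,t)\ \ \forall t\},\qquad\mathcal U=\{u:\ u(s+1,\cdot)=B'_su(s,\cdot)\ \ \forall s\}.$$

Any one row of $v$ can be prescribed freely and determines $v$. The same holds for the columns of $u$. Identify each space with $\mathbb R^d$, and define $x_p,y_p$ by $v(p)=v^\top x_p$ and $u(p)=u^\top y_p$. Then

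$$y_p^\top(uv^\top)x_p=u(p)\,v(p).\tag{5}$$

The support of a subspace means the union of the supports of its elements.

**Lemma 3 (Overlap bound).** *If $V\subseteq\mathcal V$ is a subspace of dimension $\ell$ and $0\ne u\in\mathcal U$, then*

$$|\operatorname{supp}V\cap\operatorname{supp}u|\ge\ell^2/200 .$$

*The same holds with $\mathcal U$ and $\mathcal V$ exchanged.*

*Proof.* We prove the first statement. The second follows by exchanging rows with columns and odd with even throughout.

**Step 1: $V$ supplies $\ell$ disjoint paths.** For $0\le a,b\le d$, the *corner* $(a,b)$ touches the grid points in $\{a,a+1\}\times\{b,b+1\}$. Call it *white* if $a+b$ is odd. A point $(s,t)$ touches exactly two white corners: a left one with $a=s-1$ and a right one with $a=s$.

Let $r(a,t)$ be the dimension of the restriction of $V$ to the first $a$ points of row $t$. As $a$ runs from $0$ to $d$, it rises from $0$ to $\ell$ in steps of $0$ or $1$. If $(a,t)$ is white and $t\in[d-1]$, no block of $B_t$ contains both $a$ and $a+1$. Hence $r(a,t)=r(a,t+1)$. We may therefore define the *level* of a white corner $(a,b)$ as $r(a,t)$, for any row $t$ that it touches.

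For $j\in[\ell]$, let $s_j(t)$ be the least $a$ with $r(a,t)=j$, and let $\Gamma_j=\{(s_j(t),t):t\in[d]\}$. These sets are disjoint and lie in $\operatorname{supp}V$. The white corners of a point of $\Gamma_j$ have levels $j-1$ and $j$. The two white corners of a point on no path have equal levels.

We also have $|s_j(t+1)-s_j(t)|\le1$. Indeed, if $s=s_j(t)<d$, then one of the corners $(s,t)$ and $(s+1,t)$ is white. So $r(s+1,t+1)\ge j$, and $s_j(t+1)\le s+1$. The case $s=d$ is trivial, and the reverse inequality is symmetric.

**Step 2: $u$ meets every path.** Put $m_j=|\Gamma_j\cap\operatorname{supp}u|$. Column $d$ contains a nonzero value of $u$. By the recurrence, each nonzero value in column $s+1$ shares its left white corner with a nonzero value in column $s$. This gives a chain of support points joining a corner of level $\ell$ to one of level $0$. The chain meets every $\Gamma_j$, so $m_j\ge1$. This proves the lemma for $\ell<100$. From now on, $d\ge\ell\ge100$.

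**Step 3: count equations between two paths.** The $2\times2$ blocks of the matrices $B'_a$ sit at the white corners $(a,b)\in[d-1]^2$ with $3\mid a$. Call such a corner a *defect* if $u$ has both zero and nonzero values on its four points. We claim that, for $1\le j<j'\le\ell$,

$$m_j+m_{j'}\ge\#\{\text{defects with level in }[j,j'-1]\}.\tag{6}$$

Call a scalar equation $u(a+1,t)=(B'_au(a,\cdot))_t$ *live* if it involves a point of $\operatorname{supp}u$. Every nonempty set of live equations involves more support points than it has equations. To see this, take a minimal violating set. It involves exactly as many support points as equations, and Hall's theorem matches the two.

Consider the square coefficient matrix of these equations on these points. Each row has at most one entry equal to $1$, and its other nonzero entries are, up to sign, distinct free entries. Different perfect matchings thus contribute different monomials to the determinant, which is therefore nonzero. So $u$ vanishes on these support points, a contradiction.

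Assign each equation to the white corner shared by $(a,t)$ and $(a+1,t)$. All its variables touch that corner. For a white corner $c=(a,b)$ with $a\in[d-1]$, let $E_c$ count its live equations and let $n_c$ count the support points that touch it.

- If $c$ carries no $2\times2$ block, then $n_c=2E_c$.
- If it carries one and $n_c>0$, invertibility forces a nonzero value in column $a$. Both equations are then live. So $n_c\le4=2E_c$, with strict inequality at a defect.

Let $\mathcal H$ be the set of white corners with level in $[j,j'-1]$. They all have $a\in[d-1]$, since their levels lie strictly between $0$ and $\ell$. Let $n_{\mathcal H}$ count the support points touching $\mathcal H$. Those on $\Gamma_j\cup\Gamma_{j'}$ touch one corner of $\mathcal H$, and the others touch two. Therefore

$$2\sum_{c\in\mathcal H}E_c\le2n_{\mathcal H}=\sum_{c\in\mathcal H}n_c+m_j+m_{j'}\le2\sum_{c\in\mathcal H}E_c-\#\{\text{defects in }\mathcal H\}+m_j+m_{j'}.$$

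This proves (6).

**Step 4: a path not contained in the support has a nearby defect.** Suppose $\Gamma_i\not\subseteq\operatorname{supp}u$. Since $m_i\ge1$, there are consecutive rows $t,t+1$ such that exactly one of the two path points lies in $\operatorname{supp}u$. Choose seven consecutive columns containing both points.

If either row has adjacent zero and nonzero values within these columns, their shared white corner is a defect, because a $1\times1$ block preserves vanishing. Otherwise $u$ is zero along one row segment and nowhere zero along the other. Among the six values of $a$ between these columns, one has $3\mid a$ and $a+t$ odd. Then $(a,t)$ is a defect.

In both cases, $r$ changes by at most one per column, so the defect has level within $6$ of $i$. Each defect can thus serve at most $13$ indices $i$.

**Step 5: sum over paths.** If at least $\ell/10$ paths lie inside $\operatorname{supp}u$, then $\sum_jm_j\ge d\ell/10\ge\ell^2/10$. Otherwise take $1\le j\le\ell/4$ and $j'=\ell+1-j$. The interval $[j+6,j'-7]$ contains at least $\ell/2-11\ge0.39\ell$ indices, and Step 4 applies to at least $0.29\ell$ of them. By (6), $m_j+m_{j'}\ge0.29\ell/13$. There are $\lfloor\ell/4\rfloor\ge0.24\ell$ disjoint pairs $(j,j')$, so $\sum_jm_j\ge\ell^2/200$. □

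*Proof of Theorem 2.* We first treat a general target $W$, and then change coordinates.

**Step 1: gate cost is overlap.** For an atom $u_iv_i^\top$, let $T_i=\operatorname{supp}u_i\cap\operatorname{supp}v_i$. If $g_i(p)<1$, the mask of this atom can be varied alone. Since $\psi$ is injective, exact faithfulness and (5) force $p\notin T_i$. Conversely, the gates $g_i=\mathbf 1_{T_i}$ are exactly faithful. The least gate cost of a dictionary is therefore $d^{-2}\sum_i|T_i|$.

**Step 2: one atom for each input.** For $p=(s,t)$, let $v_p\in\mathcal V$ have row $t$ equal to $e_s$, and let $u_p\in\mathcal U$ have column $s$ equal to $e_t$. Only every third matrix mixes neighboring coordinates, and the inverses have the same blocks. So, for $q=p+(a,b)$,

$$v_p(q)\ne0\ \Rightarrow\ |a|\le\lceil|b|/3\rceil,\qquad u_p(q)\ne0\ \Rightarrow\ |b|\le\lceil|a|/3\rceil.\tag{7}$$

If both values are nonzero, then $|a|=|b|\le1$. If $|a|=|b|=1$, the corner between $p$ and $q$ must be even for $v_p$ to reach $q$, and odd for $u_p$ to reach it. Thus $u_p(q)v_p(q)=\mathbf 1_{q=p}$.

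By (5), the $d^2$ matrices $D_p=u_pv_p^\top$ are linearly independent. They form a basis, and every matrix satisfies

$$W=\sum_p(y_p^\top Wx_p)\,D_p.\tag{8}$$

**Step 3: the upper bound.** For an integer $1\le L\le d$, cut the grid into $\lceil d/L\rceil^2$ cells of side $L$, with smaller cells along the last edges. Fix a cell. On its first row, each $v_p$ with $p$ in the cell is supported within $\lceil(L-1)/3\rceil\le L/2$ columns of the cell. These reads therefore span at most $2L$ dimensions.

The cell's part of (8) can thus be factored into at most $2L$ atoms. Their reads lie in the span of its $v_p$, and their writes in the span of its $u_p$. Suppose one of these atoms is active at a point with horizontal and vertical distances $a$ and $b$ from the cell. By (7),

$$a\le(b+L+1)/3,\qquad b\le(a+L+1)/3 .$$

Hence $a,b\le L$. Each input uses atoms from at most nine cells, so the gate cost is at most $18L$. The capacity is at most $2L\lceil d/L\rceil^2\le8d^2/L$.

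For $8d\le C\le d^2$, take $L=\lceil8d^2/C\rceil\le\min(d,9d^2/C)$. For $d\le C<8d$, use at most $d$ atoms that are always on. In both cases, $k^*(C)\le162d^2/C$.

**Step 4: the lower bound.** To a nonzero atom $u_iv_i^\top$, associate the subspaces

$$U_i=\{u\in\mathcal U:\operatorname{supp}u\subseteq\operatorname{supp}u_i\},\qquad V_i=\{v\in\mathcal V:\operatorname{supp}v\subseteq\operatorname{supp}v_i\}.$$

By Lemma 3, both have dimension at most $\sqrt{200|T_i|}$.

Only finitely many subspaces arise in this way, so there are countably many finite lists $(U_i,V_i)_i$. Suppose a list has $\sum_i(\dim U_i+\dim V_i)<d^2$. Then the matrices $\sum_iu_iv_i^\top$ with $u_i\in U_i$ and $v_i\in V_i$ form a Lebesgue-null set, since they are a polynomial image of a space of dimension below $d^2$.

Choose $W$ outside the union of these null sets. Every decomposition of $W$ with at most $C$ atoms then satisfies

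$$d^2\le2\sum_i\sqrt{200|T_i|}\le\Big(800\,C\sum_i|T_i|\Big)^{1/2}.$$

By Step 1, $k^*(C)\ge d^2/(800C)$.

**Step 5: make the target the identity.** Excluding further null sets, we may assume that $W$ is invertible and that all $y_p^\top Wx_p$ are nonzero. Replace each $x_p$ by $Wx_p$, and each atom $A$ by $AW^{-1}$. This is a bijection between decompositions of $W$ and of $I_d$, and it preserves every masked or edited logit. This proves (i).

**Step 6: control.** The transformed terms of (8) are $P$ atoms, each of which affects exactly one input. They give the decomposition in (ii).

In any exactly faithful decomposition, (8) shows that each nonzero atom has $T_i\neq\emptyset$, so $a_i\ge1/P$. The sets $T_i$ cover the grid because all $z_p\ne0$, so $\sum_ia_i\ge1$. Since $h(a)/a$ is strictly increasing, $\sum_ih(a_i)\ge Ph(1/P)$. Equality forces the $T_i$ to be the $P$ distinct singletons, with $g_i=\mathbf 1_{T_i}$. By (8), this determines the atoms, which proves (ii).

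For (iii), let $E_p$ erase behavior $p$, and set $M_{pq}=y_q^\top E_px_q/z_q$. The matrix $M$ has unit diagonal. Its rank is at most $C$, since every $E_p$ lies in the span of the atoms. Hence $P^2=(\operatorname{tr}M)^2\le C\|M\|_F^2$. The average collateral is $\|M\|_F^2/P-1\ge P/C-1$. □

## C Proof of Proposition 1

**Proof idea.** We keep many groups of reads, each of which dominates every discarded read. On any input, most groups are inactive. Faithfulness then forces every discarded read to be small.

Write $A_i=u_iv_i^\top$ with $\|u_i\|=1$.

**Step 1: select the groups.** We remove $K+4K^2$ groups of $2d$ atoms in turn. If the atoms run out, the original decomposition is already small enough. Each group is chosen to maximize the determinant of $Q=\sum_{i\in\text{group}}v_iv_i^\top$ on the span of the reads that remain.

Let $v$ be a remaining read outside the group. Adding it multiplies the determinant by $1+v^\top Q^{-1}v$. The leverage scores of the resulting $2d+1$ reads sum to at most $d$. So one of them can be deleted while keeping more than half of the determinant. Maximality gives $v^\top Q^{-1}v\le1$, and hence

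$$(v^\top x)^2\le\sum_{i\in\text{group}}(v_i^\top x)^2\quad\text{for all }x.\tag{9}$$

**Step 2: the leftover atoms are small.** Fix $x$ and put $\epsilon=e(x)/\alpha$. Every allowed mask changes $Wx$ by at most $\epsilon$. A signed sum of the vectors $A_ix$ with $g_i(x)=0$ is a difference of two such changes. Averaging its squared norm over uniform signs gives

$$\sum_{i:\,g_i(x)=0}(v_i^\top x)^2\le4\epsilon^2 .$$

At least $4K^2$ groups have no positive gate at $x$. By (9), every leftover atom therefore satisfies $\|A_ix\|\le\epsilon/K$.

Let $A$ be the sum of the leftover atoms. Those with positive gates contribute a vector of norm at most $\epsilon$ to $Ax$. Those with zero gates can be masked together, so they also contribute at most $\epsilon$. Thus $\|Ax\|\le2\epsilon$.

**Step 3: merge the leftovers.** Keep the groups with their gates. Replace $A$ by its singular value decomposition, which has at most $d$ atoms, and set their gates to zero. Their writes are orthogonal, so any mask on them changes the preactivation by at most $\|Ax\|$. The total change is at most $3\epsilon$, and $\phi$ is 1-Lipschitz. Hence $e'(x)\le3e(x)/\alpha$. The gate cost has not increased, and the number of atoms is at most $2d(K+4K^2)+d\le11dK^2$. □
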